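# The Noise Cost of Short Packets in Cooperative Output Regulation with Unknown Communication Blackouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the packets used in cooperative output regulation can be shortened when the links add bounded noise and suffer blackouts of bounded but unknown length $h$. The exosystem has its eigenvalues on the imaginary axis and has $q_0$ Jordan blocks. The leaders receive no feedback and encode under a uniform Lipschitz bound. Performance is measured in the worst case over loss patterns and starting times. We show that a noise gain independent of $h$ is attainable if and only if a packet holds $p\ge q_0$ real numbers. For $p<q_0$, consider settling times $hR(h)$, where $R$ grows regularly, at a rate between a high power of $\ln h$ and a power of $h$. A nondecreasing gain $g$ is then attainable, up to constant factors, if and only if $\int^\infty dh/(h\,g(h)^p\ln R(h))$ is finite. The lower bound allows arbitrary nonlinear followers. It is matched by a linear protocol that works on every leader-rooted directed graph. We also show that, for $p<q_0$, a settling time $O(h)$ forces the gain to grow at least as a power of $h$. For scalar linear packets and a diagonalizable exosystem, we find the exact trade-off between finitely many well-separated blackout lengths.

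## 1 Introduction

Cooperative output regulation gives a common framework for tracking, synchronization and disturbance rejection in networks of nonidentical agents [1, 2]. The usual solution has two layers: a distributed observer spreads an exogenous signal through the network, and each agent feeds its estimate to a local regulator. The demands on the communication network are therefore those of the observer.

We study agents of the form
$$\dot x_i=A_ix_i+B_iu_i+E_i\upsilon,\qquad y_i=C_ix_i+D_iu_i+F_i\upsilon,\qquad e_i=C_{e_i}x_i+D_{e_i}u_i+F_{e_i}\upsilon, \tag{1}$$
with state $x_i$, input $u_i$, measurement $y_i$ and regulated error $e_i$. The exogenous signal $\upsilon\in\mathbb R^q$ obeys
$$\dot\upsilon=S\upsilon, \tag{2}$$
where $S$ is known. Only some of the agents, the leaders, are assumed able to estimate $\upsilon$ from their own measurements.

Abdessameud and Tayebi [3, 4] solved this problem with sampled, delayed and lossy communication, for $S$ with its spectrum on the imaginary axis. Their design needs no knowledge of the longest blackout $h$. Each packet holds a full estimate of $\upsilon$, which the receiver propagates to the current time using (2). For diagonalizable $S$, this prediction does not amplify an error in the packet, however old the packet is. The same fact, applied mode by mode, makes their small-gain argument valid for every $h$. It is natural to ask whether this independence of $h$ really requires $q$ numbers per packet.

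Observers that exchange only an output are available when communication is continuous; see [5] and, for jointly connected undirected networks, [6]. For a single lossy link and a fixed output matrix, Park and Sahai [7] characterized observability under adversarial erasures. Jungers, Kundu and Heemels [8] proved it decidable when the losses are generated by an automaton. These works decide whether the state can be recovered from a given output. Here the output may be redesigned at every instant, and we ask how accurately and how soon the state can be recovered for all $h$ at once.

Related questions arise in coding. Priority encoding [9] and diversity-embedded streaming codes [10] serve several loss levels with one digital code. Numerically erasure-robust frames [11] control conditioning when a prescribed fraction of the coefficients is erased.

The main contribution of this paper is a lower bound, with a matching construction, on the noise gain of protocols whose packets hold $p$ real numbers. We work under the assumptions of [3], with uniformly Lipschitz encoding at the leaders and with guarantees that are uniform in the starting time. Let $q_0$ be the number of Jordan blocks of $S$. The results include the following cases.

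| Packet size | Settling time | Worst-case noise gain |
|---|---|---|
| $p\ge q_0$ | $O(h)$ | $O(1)$ is attainable |
| $p<q_0$ | $O(h)$ | at least a positive power of $h$ |
| $p<q_0$ | $O(h\ln^a h)$, $a\ge4q_0+4$ | $O((\ln h)^\beta)$ is attainable iff $\beta>1/p$ |
| $p<q_0$ | $O(h^{1+b})$, $b>0$ | $O((\ln\ln h)^\beta)$ is attainable iff $\beta>1/p$ |
| $p<q_0$ | any finite function of $h$ | every unbounded gain is attainable, and no bounded one |

Thus, for diagonalizable $S$, not one number can be removed from the packets of [3] without making the gain depend on $h$. When $S$ has nontrivial Jordan blocks, the packets can be shortened and the gain made bounded at the same time. We know of no earlier lower bound of this kind, even for one link.

Several tools are borrowed. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [12]. The nested-interval argument is the one behind Brown's lemma [13]. The counting in Theorem 2 is a discrete form of the dimension bound for porous sets [14]. Relaying by freshness is due to Mitra et al. [15]. Theorem 3 uses the zone theorem of Jiang and Polyanskii [16].

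## 2 Problem Formulation

### 2.1 Model Description

The agents are the nodes of a directed graph $\mathcal G$. Agents $1,\dots,m$ are followers, and the others are leaders. As in [3], they share a clock, and we take the sampling period as the unit of time.

At each integer time $k\ge0$, an agent sends a packet on each outgoing link. Packets may be delayed, reordered or lost, and an instant at which transmission is not possible counts as a loss. A packet has two parts.

- The *header* is received exactly. It may depend on timing information, but not on $\upsilon$ or on any payload.
- The *payload* lies in $\mathbb R^p$. It is received with an additive error of Euclidean norm at most $\delta$.

A *protocol* is a set of deterministic causal rules by which the agents form their packets and each follower $i$ forms an estimate $\hat\upsilon_i(t)$ from the packets it has received. The rules do not depend on $\delta$ or on the blackout length. A protocol is *linear* if payloads and estimates are linear in the data, with coefficients that may depend on time and on headers.

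Throughout, a *run of length $h$* is a set of $h$ consecutive nonnegative integers.

### 2.2 Problem Statement and Assumptions

**Assumption 1.** Each pair $(A_i,B_i)$ is stabilizable. For each follower, $(C_i,A_i)$ is detectable. For each leader, the joint state $(x_i,\upsilon)$ is detectable from $y_i$. For every $i$, there are matrices $\Pi_i,\Gamma_i$ with
$$\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i,\qquad 0=C_{e_i}\Pi_i+D_{e_i}\Gamma_i+F_{e_i}.$$

**Assumption 2.** All eigenvalues of $S$ have zero real part.

**Assumption 3.** There are integers $h\ge1$ and $k_0\ge0$ such that, on each link and for each integer $k\ge k_0$, some packet sent at time $k$ or later is received before time $k+h$.

**Assumption 4.** The leaders have no incoming links, and each follower can be reached from some leader.

These are the assumptions of [3], with the blackout bound rounded to a whole number of sampling periods.

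Write $S=S_s+S_n$, where $S_s$ is diagonalizable over $\mathbb C$, $S_n$ is nilpotent, and the two real matrices commute. By Assumption 2, we may choose coordinates in which $S_s$ is skew-symmetric. Put
$$V_0=\ker S_n,\qquad q_0=\dim V_0 .$$
Then $q_0$ is the number of blocks in the complex Jordan form of $S$, and $q_0=q$ exactly when $S$ is diagonalizable. The flow $e^{St}$ preserves the norm on $V_0$.

A leader that knows $\upsilon$ exactly from time $0$ sends, at time $k$, a payload of the form $\Phi_k(\upsilon(0))$. This form allows nonlinear and time-varying encoders with any amount of memory. Some normalization is needed, since otherwise amplification would make the noise negligible.

**Assumption 5.** Each map $\Phi_k$ is $1$-Lipschitz on $V_0$.

Any other uniform Lipschitz constant only rescales $\delta$.

**Definition 1.** Let $T$ map positive integers to positive integers, and let $g:[1,\infty)\to[1,\infty)$ be nondecreasing. A protocol has *performance $(T,g)$* on $\mathcal G$ if the following holds for all $h$, $k_0$ and $\delta$. Suppose that the leaders know $\upsilon$ exactly, that the followers start at time $k_0$ with no stored packets, and that Assumption 3 holds. Then every follower satisfies
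$$|\hat\upsilon_i(t)-\upsilon(t)|\le\tfrac12|\upsilon(k_0)|+g(h)\,\delta\qquad\text{for all }t\ge k_0+T(h). \tag{3}$$
We call $T$ the *settling time* and $g$ the *gain*.

Condition (3) asks only that the initial error be halved. It therefore follows from a linear input-to-state estimate that is uniform in the initial time.

We call the graph with one leader and one follower the *single link*. On it, the predictor of [3] has $T(h)=h$ and $g=1$ if $S$ is diagonalizable. If $S$ has a Jordan block of size $r$, that predictor can amplify noise by a factor of order $h^{r-1}$.

Our objective is to determine which pairs $(T,g)$ are attainable for a given $p$. Lower bounds for this problem also apply to regulators that contain no explicit observer. Indeed, the follower $\dot x=u$, $y=x$, $e=x-\upsilon$ satisfies Assumption 1. Under any controller, its state is an estimate of $\upsilon$ whose error is $e$.

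Constants in $O(\cdot)$ may depend on $S$, $p$, the protocol and the graph, but not on $h$, $k_0$ or $\delta$.

## 3 Distributed Output Regulation with Short Packets

Each leader $\ell$ runs the local observer and controller of [3], so that $\tilde\upsilon_\ell:=\hat\upsilon_\ell-\upsilon$ and $e_\ell$ decay exponentially. Each follower also uses the control law of [3]:
$$
\begin{aligned}
u_i&=K_i(\hat x_i-\Pi_i\hat\upsilon_i)+\Gamma_i\hat\upsilon_i,\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+E_i\hat\upsilon_i+L_i(C_i\hat x_i+D_iu_i+F_i\hat\upsilon_i-y_i),
\end{aligned}\tag{4}
$$
where $A_i+B_iK_i$ and $A_i+L_iC_i$ are Hurwitz. Only the way in which a follower obtains $\hat\upsilon_i$ is changed.

Let the rows of $P\in\mathbb R^{q_0\times q}$ be an orthonormal basis of $V_0$. To a solution of (2), associate the vector polynomial
$$w(t)=Pe^{-S_st}\upsilon(t)=Pe^{S_nt}\upsilon(0).$$
The leaders will send $M_kw(k)$, for matrices $M_k\in\mathbb R^{p\times q_0}$ with $\|M_k\|\le1$. Such encoders satisfy Assumption 5.

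For $0<\epsilon\le1$, call the sequence $(M_k)$ *$(h,W,\epsilon)$-revealing* if, for every unit vector $z$, every run of length $W$ contains a run of length $h$ on which $|M_kz|\ge\epsilon$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $(M_k)$ be $(h,W,\epsilon)$-revealing. Put $\bar W=W$ if $S_n=0$, and $\bar W=\lceil4q^2/\epsilon\rceil W$ otherwise. Let $k\ge\bar W$, and let $I\subseteq[k-\bar W,k)$ be a set of integers that meets every run of length $h$ in this window. Then there is a linear map $\Psi$ such that*
$$\Psi\big((M_lw(l))_{l\in I}\big)=\upsilon(k)\quad\text{for every solution of (2)},\qquad |\Psi(\eta)|\le\frac{c_S}{\epsilon}\max_{l\in I}|\eta_l|\quad\text{for every }\eta .$$
*The constant $c_S$ depends only on $S$.*

Suppose now that one sequence $(M_k)$ is $(h_j,W_j,\epsilon_j)$-revealing for each *level* $j=1,2,\dots$. Suppose also that $h_j$ and $W_j$ are nondecreasing and unbounded, and that $\epsilon_j$ is nonincreasing. Consider the following linear protocol.

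1. **Encoding.** At time $k$, leader $\ell$ sends the stamp $k$ and the payload $M_kPe^{-S_sk}\hat\upsilon_\ell(k)$.
2. **Relaying.** A follower records a received packet if its stamp exceeds all stamps recorded so far. At each sampling instant it sends the last recorded packet unchanged.
3. **Decoding.** At time $k$, a follower finds the least $j$ such that $\bar W_j\le k$ and its recorded stamps meet every run of length $h_j$ in $[k-\bar W_j,k)$. It obtains $\hat\upsilon_i(k)$ by applying the map of Lemma 1 to the recorded payloads from this window. If there is no such $j$, it sets $\hat\upsilon_i(k)=0$. On $[k,k+1)$ it uses $\hat\upsilon_i(t)=e^{S(t-k)}\hat\upsilon_i(k)$.

The protocol uses no knowledge of $\mathcal G$, $h$ or $\delta$. As in [3], the header is one sequence number, although here it is the leader's. Unlike in [3], a follower keeps a record of past packets.

**Theorem 1.** *Suppose that Assumptions 1–5 hold.*

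*(i) If $p\ge q_0$, one linear protocol has performance $(O(h),O(1))$ on every graph.*

*(ii) If $p<q_0$, no protocol has a bounded gain on the single link, whatever its settling time. For every unbounded nondecreasing $g$, one linear protocol has gain $O(g)$, with a finite settling time, on every graph.*

*(iii) Let $p<q_0$. Let $R:[1,\infty)\to[2,\infty)$ be nondecreasing, with*
$$R(h^2)\le R(h)^2\quad\text{and}\quad R(h)\ge(\ln h)^{4q_0+4}\quad\text{for all large }h. \tag{5}$$
*For nondecreasing $g\ge1$, the following statements are equivalent.*

- *(a) Some protocol has performance $(O(hR(h)),O(g(h)))$ on the single link.*
- *(b) One linear protocol has performance $(O(hR(h)),O(g(h)))$ on every graph.*
- *(c) The functions $g$ and $R$ satisfy*
$$\int_1^\infty\frac{dh}{h\,g(h)^p\,\ln R(h)}<\infty. \tag{6}$$

*(iv) The linear protocols in (i)–(iii) can be chosen so that, with (4) and from arbitrary initial states of the plants and observers, $\limsup_{t\to\infty}|e_i(t)|=O(g(h))\,\delta$, where $g=1$ in case (i). If $\delta=0$, then $e_i(t)\to0$ exponentially.*

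*Proof.* We bound the error of the protocol, construct the matrices $M_k$, prove the lower bound, and then combine these results.

**Step 1: error of the protocol.** We claim that, for each $k\ge k_0$, a follower at distance $d$ from the leaders records a stamp that is at least $k$ before time $k+dh$. For $d=1$ this is Assumption 3. For $d>1$, induction shows that the follower has an in-neighbor all of whose packets from time $k+(d-1)h$ on carry a stamp that is at least $k$. One of these packets is received before time $k+dh$, which proves the claim.

A stamp never exceeds the current time, and $d\le m$. Hence, for each $k\ge k_0$, every follower records a stamp in $[k,k+mh)$ before time $k+mh$.

A follower records each stamp at most once. A recorded packet has therefore crossed at most $m$ links and has collected an error of at most $m\delta$.

Let $h_j\ge mh$ and $k\ge k_0+\bar W_j$. Then level $j$ passes the test in the decoding rule, so the follower uses some level $j'\le j$. Since $\bar W_{j'}\le\bar W_j$ and $\epsilon_{j'}\ge\epsilon_j$, Lemma 1 gives, for $t\in[k,k+1)$,
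$$|\hat\upsilon_i(t)-\upsilon(t)|\le\frac{c}{\epsilon_j}\Big(m\delta+\max_{\ell}\ \max_{k-\bar W_j\le l<k}|\tilde\upsilon_\ell(l)|\Big), \tag{7}$$
where $c$ depends only on $S$. Packets stamped before $k_0$ have no effect on this bound.

**Step 2: one encoder for all levels.**

**Lemma 2.** *Let $h_j$ be positive integers, and let $\epsilon_j>0$ satisfy $\sum_j(2q_0\sqrt p\,\epsilon_j)^p<1$. Put $N_j=\lceil(3/\epsilon_j)^{q_0}\rceil$. Then there is a sequence $(M_k)$, with $\|M_k\|\le1$, that is $(h_j,(N_j+1)h_j,\epsilon_j)$-revealing for every $j$.*

*Proof of Lemma 2.* For each $j$, choose unit vectors $z_{j,0},\dots,z_{j,N_j-1}$ such that every unit vector is within $\epsilon_j$ of one of them. The standard volume bound on nets allows this. Put
$$a_j(k)=\lfloor k/h_j\rfloor \bmod N_j .$$
At time $k$, level $j$ thus names the direction $z_{j,a_j(k)}$. We look for one matrix that sees all the named directions.

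Let $M$ have independent entries, uniform on $[-(pq_0)^{-1/2},(pq_0)^{-1/2}]$. Then $\|M\|\le1$. A unit vector $z$ has a coordinate of modulus at least $q_0^{-1/2}$. Conditionally on the entries in the other columns, each component of $Mz$ is therefore uniform on an interval of length at least $2/(q_0\sqrt p)$. The components are independent, so
$$\Pr(|Mz|<2\epsilon)\le(2q_0\sqrt p\,\epsilon)^p .$$
By the union bound, for each $k$ there is a matrix $M_k$ with $|M_kz_{j,a_j(k)}|\ge2\epsilon_j$ for all $j$.

Given a unit vector $z$ and a level $j$, choose $a$ with $|z-z_{j,a}|\le\epsilon_j$. Every run of length $(N_j+1)h_j$ contains a run of length $h_j$ on which $a_j(k)=a$. On that run, $|M_kz|\ge2\epsilon_j-\epsilon_j=\epsilon_j$. $\square$

For these matrices,
$$\bar W_j=O(h_j\,\epsilon_j^{-q_0-1}). \tag{8}$$

**Step 3: the lower bound.** Let $p<q_0$, and consider any protocol with performance $(T,g)$ on the single link. Let $\mathbb S^p$ be the unit sphere of a $(p+1)$-dimensional subspace of $V_0$.

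The Borsuk–Ulam theorem states that a continuous map $\mathbb S^p\to\mathbb R^p$ takes the same value at some pair of antipodal points. For each $k$, choose $n_k\in\mathbb S^p$ with $\Phi_k(n_k)=\Phi_k(-n_k)$. By Assumption 5,
$$|\Phi_k(z)-\Phi_k(-z)|\le2|z-n_k|\qquad\text{for all }z\in\mathbb S^p. \tag{9}$$

**Lemma 3.** *Put $\rho(h)=1/(3g(h))$. For every $h$ and every $z\in\mathbb S^p$, each run of length $T(h)$ contains a run of length $h$ on which $|z-n_k|>\rho(h)$.*

*Proof of Lemma 3.* Suppose that this fails for the run $[k_0,k_0+T(h))$. Within this run, deliver exactly the packets with $|z-n_k|\le\rho(h)$. Deliver all later packets and no earlier ones, and give every delivered packet the delay $1/2$.

A run of length $h$ that starts at or after $k_0$ either lies inside $[k_0,k_0+T(h))$ or contains a later instant. In both cases it contains a delivered packet. Hence Assumption 3 holds.

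Compare the executions with $\upsilon(0)=z$ and $\upsilon(0)=-z$, taking $\delta=\rho(h)$. By (9), the noise can move each payload delivered before time $k_0+T(h)$ to $\frac12(\Phi_k(z)+\Phi_k(-z))$ in both executions. The headers also agree. The follower therefore has the same estimate at time $k_0+T(h)$ in both.

The two true states are at distance $2$, so one of the two errors is at least $1$. But (3) bounds both errors by $\frac12+\frac13$, a contradiction. $\square$

Now let $h_1\le h_2\le\cdots$ satisfy $h_{j+1}\ge T(h_j)$. Put $\rho_j=\rho(h_j)$, and write $B(z,\rho)=\{n\in\mathbb S^p:|n-z|\le\rho\}$.

We claim that no caps $B(z_1,\rho_1),\dots,B(z_J,\rho_J)$ cover $\mathbb S^p$. Start from any run of length $T(h_J)$. By Lemma 3, it contains a run of length $h_J\ge T(h_{J-1})$ on which $n_k$ avoids the $J$-th cap. That run contains a run of length $h_{J-1}$ on which $n_k$ also avoids the $(J-1)$-th cap. Continuing in this way, we reach a nonempty run on which $n_k$ avoids all $J$ caps. This proves the claim.

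We may therefore choose $z_1,z_2,\dots$ successively, each outside the caps already chosen. The radii are nonincreasing, so the caps $B(z_j,\rho_j/2)$ are disjoint. A cap of radius $\rho\le1$ has normalized area at least $(\rho/c_p)^p$, for a constant $c_p$ depending only on $p$. Adding the areas gives
$$\sum_j g(h_j)^{-p}\le(6c_p)^p . \tag{10}$$

**Step 4: conclusion.** For (i), let $M_k$ be the identity, padded with zero rows. This sequence is $(j,j,1)$-revealing for every $j$. Apply (7) with $h_j=j=mh$.

For the first statement of (ii), take $h_{j+1}=\max\{h_j,T(h_j)\}$. A bounded $g$ then contradicts (10).

For the second statement, choose $h_j$ so that $h_{j+1}\ge jh_j$ and $g(h_j)\ge(j+2)^2$. Apply Lemma 2 with $\epsilon_j=\theta j^{-2}$, where $\theta>0$ is small. For large $h$, the least $j$ with $h_j\ge mh$ satisfies $h_{j-2}\le h$. Then (7) gives a gain $O(j^2)=O(g(h))$.

For (iii), we use the following comparison, proved in Appendix B.

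**Lemma 4.** *Let $R$ and $g$ be as in (iii), and let $s>0$. Put $\xi_{j+1}=\xi_jR(\xi_j)^s$, with $\xi_1$ sufficiently large. Then (6) holds if and only if $\sum_jg(\xi_j)^{-p}<\infty$.*

Clearly (b) implies (a). Assume (a), and take $s=2$ and $h_j=\lfloor \xi_j\rfloor$. Since $R$ tends to infinity, the settling time at $h_j$ is at most $h_{j+1}$ when $\xi_1$ is large. Thus (10) applies to a constant multiple of $g$. As $g(h_j)\le g(\xi_j)$, Lemma 4 gives (c).

Assume (c), and take $s=1/4$. With the convention $\xi_{-1}=\xi_0=\xi_1$, put
$$h_j=\lceil \xi_j\rceil,\qquad\epsilon_j=\theta\max\{g(\xi_{j-2})^{-1},\,j^{-2}\}.$$
By Lemma 4, the hypothesis of Lemma 2 holds for small $\theta>0$.

Given a graph and a large $h$, let $j$ be the least index with $\xi_j\ge mh$. Then $\xi_{j-1}<mh$. The ratios $\xi_{j-1}/\xi_{j-2}$ tend to infinity, so $\xi_{j-2}\le h$. Hence the gain in (7) is $O(g(h))$.

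For the settling time, note that $j=O(\ln h)$, because $R\ge2$. By (5), and since $mh\le h^2$,
$$\xi_j\le mh\,R(mh)^{1/4}\le mh\,R(h)^{1/2}.$$
It follows from (8) and (5) that
$$\bar W_j=O\big(hR(h)^{1/2}(\ln h)^{2q_0+2}\big)=O(hR(h)).$$
The finitely many remaining values of $h$ only affect the constants. This proves (b).

For (iv), put $\bar x_i=x_i-\Pi_i\upsilon$, $\tilde x_i=\hat x_i-x_i$ and $\tilde\upsilon_i=\hat\upsilon_i-\upsilon$. By (1), (4) and Assumption 1, each follower satisfies
$$
\begin{aligned}
\dot{\tilde x}_i&=(A_i+L_iC_i)\tilde x_i+(E_i+L_iF_i)\tilde\upsilon_i,\\
\dot{\bar x}_i&=(A_i+B_iK_i)\bar x_i+B_iK_i\tilde x_i+B_i(\Gamma_i-K_i\Pi_i)\tilde\upsilon_i,\\
e_i&=(C_{e_i}+D_{e_i}K_i)\bar x_i+D_{e_i}K_i\tilde x_i+D_{e_i}(\Gamma_i-K_i\Pi_i)\tilde\upsilon_i .
\end{aligned}
$$
So $e_i$ is the output of a fixed, exponentially stable linear system with input $\tilde\upsilon_i$. The leaders' errors in (7) decay exponentially, and (iv) follows. ∎

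**Remark 1.** The lower bound is not special to the single link. On any graph, apply the same losses to all links that leave the leaders, and make the other links noiseless. Step 3 then holds with $p$ replaced by the total number of distinct real values that the leaders emit per instant, provided this number is less than $q_0$.

**Remark 2.** The loss of accuracy comes from not knowing $h$ while requiring uniformity in $k_0$. If $h$ is known, Lemma 2 with one level gives performance $(O(h),O(1))$ on the single link with $p=1$. If only $k_0=0$ matters and $S$ is diagonalizable, a bounded gain is obtained by sending the coordinates of $\upsilon(0)$ in turn, over longer and longer blocks.

Theorem 1(iii) does not cover the settling time $O(h)$ enjoyed by the predictor of [3]. At that speed the cost of short packets is much higher.

**Theorem 2.** *Suppose that Assumptions 2–5 hold and that $p<q_0$. If a protocol has performance $(T,g)$ on the single link, with $T(h)\le\kappa h$ for an integer $\kappa\ge1$ and all $h$, then for all integers $h\ge1$*
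$$g(h)\ge\frac{h^{1/(4p\kappa)}}{6c_p\,\kappa^{1/p}} .$$
*Conversely, if $S$ is diagonalizable, then for every $\beta>0$ one linear protocol with scalar payloads has performance $(O(h),O(h^\beta))$ on every graph.*

*Proof.* Fix an integer $H$, and put $\rho=\rho(H)$ and $s=1-1/(4\kappa)$. For $z\in\mathbb S^p$, let $Z=\{k:|z-n_k|\le\rho\}$. We show by induction that a run of length $N\le H$ contains at most $\kappa N^s$ points of $Z$.

This is clear for $N<\kappa$. For $N\ge\kappa$, apply Lemma 3 with $h=\lfloor N/\kappa\rfloor\ge N/(2\kappa)$. Since $\rho(h)\ge\rho$, the run contains $h$ consecutive integers outside $Z$. Removing them leaves two runs, possibly empty, of total length at most $(1-\frac1{2\kappa})N$. By induction and the concavity of $N\mapsto N^s$, these contain at most
$$\kappa\,2^{1-s}\Big(1-\frac1{2\kappa}\Big)^sN^s\le\kappa N^s\exp\Big(\frac{\ln2}{4\kappa}-\frac s{2\kappa}\Big)\le\kappa N^s$$
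points of $Z$. The last inequality holds because $s\ge3/4$.

By the area argument of Step 3, the sphere $\mathbb S^p$ can be covered by at most $(2c_p/\rho)^p$ caps of radius $\rho$. Every $n_k$ lies in one of them. Counting the points of a run of length $H$ gives $H\le(6c_p\,g(H))^p\kappa H^s$, which is the stated bound.

For the converse, we have $q_0=q\ge2$. Choose an integer $b\ge2$ with $b^\beta\ge(2q)^{q-1}$, and put
$$a_j(k)=\lfloor k/b^j\rfloor\bmod q,\qquad \zeta_k=\sum_{j\ge1}(2q)^{-j}a_j(k),\qquad M_k=q^{-1/2}(1,\zeta_k,\dots,\zeta_k^{q-1}).$$
Then $0\le \zeta_k<1/2$, so $\|M_k\|\le1$. If $a_j(k)\ne a_j(k')$, the first digit at which $\zeta_k$ and $\zeta_{k'}$ differ shows that
$$|\zeta_k-\zeta_{k'}|\ge\Delta_j:=\tfrac12(2q)^{-j}.$$

A run of length $(q+1)b^j$ contains $q$ runs of length $b^j$ on which $a_j$ takes $q$ distinct constant values. Given a unit vector $z$, choose in each of them an index that minimizes $|M_kz|$. Apply Lagrange interpolation to the polynomial with coefficient vector $z$, at the $q$ corresponding nodes $\zeta_k$. Each Lagrange basis polynomial has a coefficient vector of norm at most $(2/\Delta_j)^{q-1}$. Hence one of the $q$ minima is at least
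$$\epsilon_j:=q^{-3/2}(\Delta_j/2)^{q-1}.$$
So $(M_k)$ is $(b^j,(q+1)b^j,\epsilon_j)$-revealing, and $1/\epsilon_j=O(b^{j\beta})$. Apply (7) with the least $j\ge1$ such that $b^j\ge mh$. ∎

For scalar linear packets, inequality (10) has an exact form. Let $S$ be diagonalizable, with $q\ge2$. Consider the single link with payloads $M_k\upsilon(0)$, where the $M_k$ are row vectors of norm at most $1$. Define
$$G(h,W)=\sup\ \frac{|z|}{\max_{k\in I}|M_kz|},$$
where the supremum is over $z\ne0$, all runs of length $W$, and all subsets $I$ of such a run that meet each of its subruns of length $h$. The ratio is infinite if $I$ is empty or the denominator vanishes.

Thus $2G(h,W)\delta$ is the worst-case distance between two states that are compatible with the same data from a window of length $W$. Directly from the definitions, $G(h,W)\le1/\epsilon$ if and only if $(M_k)$ is $(h,W,\epsilon)$-revealing.

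**Theorem 3.** *In this setting, let $\alpha_1,\dots,\alpha_J\in(0,\pi/2]$.*

*(i) Suppose that $W_j\le h_{j+1}$ for $j<J$, and that $G(h_j,W_j)\le1/\sin\alpha_j$ for all $j$. Then $\sum_j\alpha_j\le\pi/2$.*

*(ii) Suppose that $\sum_j\alpha_j<\pi/2$. Then there is an integer $N$ such that, for any $h_1,\dots,h_J$, some sequence $(M_k)$ has $G(h_j,Nh_j)\le1/\sin\alpha_j$ for all $j$.*

*Proof.* (i) Fix a plane in $\mathbb R^q$, and choose in it unit vectors $n_k$ with $M_kn_k=0$. If a unit vector $z$ of the plane makes an angle $\phi\le\pi/2$ with the line through $n_k$, then $|M_kz|\le\sin\phi$.

The lines of the plane form a circle of length $\pi$. If $\sum_j\alpha_j>\pi/2$, this circle is covered by open arcs of half-length $\alpha_j$, centered at the lines through some unit vectors $z_j$. Nesting runs as in Step 3 gives an index $k$ with $|M_kz_j|\ge\sin\alpha_j$ for all $j$. The line through $n_k$ then lies in none of the arcs, a contradiction.

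(ii) A *zone of width $2\alpha$* is a set $\{y:|y|=1,\ |y^\top z|\le\sin\alpha\}$, where $z$ is a unit vector. The theorem of [16] states that finitely many zones can cover the unit sphere only if their total width is at least $\pi$. For $q=2$ this is elementary.

Choose $\eta>0$ with $\sum_j(\alpha_j+\eta)<\pi/2$. Choose unit vectors $z_0,\dots,z_{N-2}$ such that every unit vector is within angle $\eta$ of one of them. Put $a_j(k)=\lfloor k/h_j\rfloor\bmod(N-1)$. By the zone theorem, for each $k$ there is a unit row vector $M_k$ with
$$|M_kz_{a_j(k)}|>\sin(\alpha_j+\eta)\quad\text{for all }j.$$
Let $z$ be within angle $\eta$ of $z_a$. Every run of length $Nh_j$ contains a run of length $h_j$ on which $a_j(k)=a$. On that run, $|M_kz|\ge\sin\alpha_j$. ∎

In particular, suppose that $J$ well-separated blackout lengths must each be served within a window no longer than the next one. The best common value of $G$ then tends to $1/\sin(\pi/(2J))$ as the separation grows, whatever the dimension $q\ge2$.

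## 4 A Numerical Example

Take the exosystem used in [3],
$$S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
for which $q=q_0=2$. With two numbers per packet, the predictor of [3] has gain $1$ for every $h$. We now allow only one number per packet, on the single link.

Fix an even integer $H\ge2$. We want to serve both a lossless link, from two packets, and a link with blackout bound $H$. Sending the two coordinates of $\upsilon(0)$ alternately gives $G(1,2)=\sqrt2$, but $G(2,W)=\infty$ for every $W$. Repeating each coordinate $H$ times gives $G(H,3H)=\sqrt2$, but $G(1,2)=\infty$.

Consider instead
$$M_k=(\cos\theta_k,\ \sin\theta_k),\qquad\theta_k=\frac\pi3\Big(\lfloor k/H\rfloor-1-(k\bmod2)\Big).$$
This encoder uses three lines, at mutual angles $\pi/3$. Each block of $H$ packets alternates between two of them, and successive blocks omit each of the three lines in turn.

Consecutive packets always use different lines. One of them therefore makes an angle of at least $\pi/6$ with $z^\perp$, which gives $G(1,2)\le2$. In the block that omits the line nearest to $z^\perp$, every packet has $|M_kz|\ge|z|/2$. This gives $G(H,4H)\le2$.

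By Theorem 3(i), every scalar linear encoder with $\|M_k\|\le1$ satisfies
$$G(1,2)^{-2}+G(H,W)^{-2}\le1\quad\text{for all }W.$$
A common value below $\sqrt2$ is therefore impossible.

Finally, each of the three lines occurs in every run of length $H+1$. A link that delivers only the packets using one line hides the orthogonal direction completely, so $G(H+1,W)=\infty$ for every $W$. Serving longer blackouts requires further levels, and by Theorem 3 each of them uses part of the total angle $\pi/2$.

With infinitely many levels, Theorem 1 applies. For this exosystem and scalar packets, a settling time $O(h^2)$ is compatible with the gain $O((\ln\ln h)^{1.01})$ on every graph satisfying Assumption 4. It is not compatible with the gain $O(\ln\ln h)$.

## 5 Conclusion

We determined the noise cost of shortening the packets in cooperative output regulation with unknown blackouts, for uniformly Lipschitz encoders and guarantees that are uniform in the starting time. A gain independent of the blackout length requires, and is achieved with, one real number per Jordan block of the exosystem. With fewer numbers, the integral test (6) describes the attainable gains for the settling times covered by (5).

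Two questions remain open here. We have not found the best exponent of the gain when the settling time is proportional to $h$. We also have no matching bounds for settling times between $h$ and $h(\ln h)^{4q_0+4}$.

## Appendix A: Proof of Lemma 1

We first show that every solution of (2) satisfies
$$|\upsilon(k)|\le\frac c\epsilon\max_{l\in I}|M_lw(l)|, \tag{11}$$
where $c$ depends only on $S$.

If $S_n=0$, then $w$ is constant and $|w|=|\upsilon(k)|$. The window contains a run of length $h$ on which $|M_lw|\ge\epsilon|w|$, and $I$ meets this run. This gives (11).

Let $S_n\ne0$, and put $y=e^{S_nk}\upsilon(0)$. Then $|y|=|\upsilon(k)|$ and $w^{(j)}(k)=PS_n^jy$. If $y\ne0$, the last nonzero vector among $y,S_ny,S_n^2y,\dots$ lies in $V_0$, where $P$ is injective. Hence $y\mapsto\max_{0\le j<q}|PS_n^jy|$ is a norm, and
$$|\upsilon(k)|\le c'\max_{0\le j<q}|w^{(j)}(k)| .$$

Let $t^*$ maximize $|w|$ on $[k-\bar W,k]$. Markov's inequality states that a polynomial $f$ of degree less than $q$ satisfies $\sup|f'|\le(2q^2/\bar W)\sup|f|$ on an interval of length $\bar W$. It extends to vector polynomials by taking inner products with unit vectors. Applying it repeatedly, and using $\bar W\ge1$, we obtain
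$$|\upsilon(k)|\le c''|w(t^*)| . \tag{12}$$

Divide $[k-\bar W,k]$ into intervals $[a,a+W]$, and choose one that contains $t^*$. By the revealing property and the hypothesis on $I$, there is $l\in I\cap[a,a+W)$ with $|M_lw(t^*)|\ge\epsilon|w(t^*)|$. Markov's inequality also gives
$$|w(l)-w(t^*)|\le\frac{2q^2W}{\bar W}|w(t^*)|\le\frac\epsilon2|w(t^*)| .$$
Since $\|M_l\|\le1$, it follows that $|M_lw(l)|\ge\frac\epsilon2|w(t^*)|$. Together with (12), this proves (11).

By (11), each coordinate of $\upsilon(k)$ is a well-defined linear functional on the subspace of exact data $(M_lw(l))_{l\in I}$. Its norm, with respect to $\max_l|\eta_l|$, is at most $c/\epsilon$. Extend each functional to the whole data space with the same norm, using the Hahn–Banach theorem. The $q$ extensions form $\Psi$, with $c_S=\sqrt q\,c$. ∎

## Appendix B: Proof of Lemma 4

Iterating $R(h^2)\le R(h)^2$ and using monotonicity gives a constant $b$ such that $\ln R(h)\le b\ln h$ for all large $h$. Hence $\xi_{j+1}\le \xi_j^{1+sb}$. Choose an integer $l$ with $2^l\ge1+sb$. Then
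$$\ln R(\xi_j)\le\ln R(h)\le2^l\ln R(\xi_j)\qquad\text{for }\xi_j\le h\le \xi_{j+1}.$$
Since $\ln(\xi_{j+1}/\xi_j)=s\ln R(\xi_j)$ and $g$ is nondecreasing,
$$s\,2^{-l}g(\xi_{j+1})^{-p}\le\int_{\xi_j}^{\xi_{j+1}}\frac{dh}{h\,g(h)^p\ln R(h)}\le s\,g(\xi_j)^{-p}.$$
As $R\ge2$, the sequence $\xi_j$ tends to infinity. Summing over $j$ proves the lemma. ∎
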